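\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{ex}{Example}
\begin{document}
\title{The P\'olya Urn: Sanov's Theorem from a Single Riemann Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the Sanov Theorem of Grendar
and Niven for the multicolor P\'olya Eggenberger urn, in which the
number of draws grows in proportion to the number of balls and no
color can run out early. One comparison of a monotone sum with an
integral handles every factor in the probability of a type, for all
integer reinforcements $c$ at once. It produces the P\'olya divergence
directly, as a time average of Kullback Leibler divergences. No Gamma
function or earlier large deviations theorem is used. For $c=0$ the
limiting composition of the urn must be positive, since the statement
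is otherwise false. The Conditional Limit Theorem follows for closed
sets whose projection is unique and is a limit of feasible types; the
latter condition is also necessary.
\end{abstract}

\section{Introduction}

An urn holds $N$ balls in $m$ colors, $\alpha_i\ge1$ of them of color
$i$. Fix $c\in\mathbb Z$. In the P\'olya Eggenberger (PE) scheme
\cite{EP}, $n$ draws are made, and each draw changes the number of
balls of the drawn color by $c$. As in \cite{GN}, it is assumed
throughout that
\begin{equation}\label{eq:ten}
\alpha_i+nc\ge0,\qquad i=1,\dots,m.
\end{equation}
Put $q_i(n)\triangleq\alpha_i/N$ and $\beta(n)\triangleq n/N$. (The
definition of $\beta$ in \cite{GN} is misprinted as $N/n$; the
formulas and Example~1 there use $n/N$.) If color $i$ appears $n_i$
times, the sample has type $\nu^n\triangleq[n_1,\dots,n_m]/n$. Write
$$
a^{(k,b)}\triangleq\prod_{j=0}^{k-1}(a+bj).
$$
Multiplying the probabilities of the successive draws shows that all
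sequences of one type $\nu$ are equally likely, and that the type has
probability
\begin{equation}\label{eq:pe}
\pi(\nu;q(n),c)=\frac{n!}{\prod_i n_i!}\,
\frac{\prod_i\alpha_i^{(n_i,c)}}{N^{(n,c)}}.
\end{equation}

Let $\mathcal P$ be the simplex of probability mass functions on the
colors, with its relative topology. For $\Pi\subseteq\mathcal P$, let
$\Pi_n$ be the set of types with denominator $n$ that lie in $\Pi$.
Limits are taken as $n\to\infty$, with $m$ and $c$ fixed, under the
following assumption, where $q>0$ means that every $q_i$ is positive.

\smallskip
\noindent(A) \ $q(n)\to q\in\mathcal P$ and
$\beta(n)\to\beta\in(0,\infty)$. If $c=0$, then $q>0$.
\smallskip

Grendar and Niven \cite{GN} showed, for $\beta\in(0,1)$, that the
probability of an open set of types decays at a rate given by the
P\'olya divergence. Their proof has three cases. For $c=0$ it quotes
Sanov's Theorem \cite{Sanov}. For $c>0$ and $c<0$ it rewrites
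(\ref{eq:pe}) in two different ways with Gamma functions, and applies
bounds on $n!$ and an inequality from \cite{KV}. The case $c<0$ also
passes through an auxiliary rate function.

The aim of this note is a proof without these cases and tools. Since
$k!=k^{(k,-1)}$, all factors of (\ref{eq:pe}) are products of one
kind, and the logarithm of each is a Riemann sum of a monotone
function. When the sums are replaced by integrals, what remains is the
Kullback Leibler (KL) divergence of the type from the current
composition of the urn, averaged over time. This average is the
P\'olya divergence.

The condition in (A) for $c=0$ is not stated in \cite{GN}.
Example~\ref{ex:zero} shows that the theorem fails whenever it is
violated, so no true case of the original statement is lost.

\section{P\'olya divergence}

Let $I(p\,||\,q)\triangleq\sum_ip_i\log(p_i/q_i)$ be the KL divergence,
and let $\phi(x)\triangleq x\log x$, with $\phi(0)=0$. Take $\beta>0$,
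put $\theta\triangleq\beta c$, and let $p,q\in\mathcal P$ satisfy
$q+\theta p\ge0$. For $c\ne0$, the P\'olya divergence is defined in
\cite{GN} as
$$
I(p\,||\,q+\theta p)+\frac1\theta I(q\,||\,q+\theta p)
+\frac{1+\theta}{\theta}\log(1+\theta).
$$
Collecting the logarithms gives the form
\begin{multline}\label{eq:div}
I_\beta^c(p\,||\,q)=\sum_i\phi(p_i)+\frac{\phi(1+\theta)}{\theta}\\
-\sum_i\frac{\phi(q_i+\theta p_i)-\phi(q_i)}{\theta},
\end{multline}
which also fixes the value when some $q_i+\theta p_i$ vanishes. For
$c=0$ and $q>0$, $I_\beta^0(p\,||\,q)\triangleq I(p\,||\,q)$.

Three properties will be used. The Sanov Theorem needs only the first
two.

1) Continuity. For fixed $c$, $I_\beta^c(p\,||\,q)$ is finite and
jointly continuous in $(p,q,\beta)$ on the domain just described.

2) Time average. It holds that
\begin{equation}\label{eq:avg}
I_\beta^c(p\,||\,q)=\int_0^1I(p\,||\,r^t)\,dt,\qquad
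r^t\triangleq\frac{q+\theta tp}{1+\theta t}.
\end{equation}
Here $r^t\in\mathcal P$, $0\le t<1$, is the composition of the urn
after a fraction $t$ of the draws, if the colors come out in the
proportions $p$.

3) Strict convexity. If $q>0$, then $I_\beta^c(p\,||\,q)$ is strictly
convex in $p$.

\begin{IEEEproof}
Property 1 holds because $\phi$ is continuous on $[0,\infty)$.
Property 2 is trivial for $c=0$. Otherwise, write $I(p\,||\,r^t)$ as
$$
\sum_i\phi(p_i)+\log(1+\theta t)-\sum_ip_i\log(q_i+\theta tp_i),
$$
and apply
$$
\int_0^1x\log(a+\theta tx)\,dt
=\frac{\phi(a+\theta x)-\phi(a)}{\theta}-x
$$
with $(a,x)=(1,1)$ and $(a,x)=(q_i,p_i)$. The terms $-x$ cancel, and
(\ref{eq:div}) remains. For Property 3, the divergence is a sum of
functions of the separate $p_i$, with second derivatives
$q_i/[p_i(q_i+\theta p_i)]>0$.
\end{IEEEproof}

\section{Sanov Theorem for P\'olya Sampling}

The infimum of a function $J$ over a set $\Pi$ is written $J(\Pi)$,
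with $J(\emptyset)=\infty$.

\begin{thm}[P\'olya Sanov Thm.]\label{thm:sanov}
Assume (\ref{eq:ten}) and (A). For every open $\Pi\subseteq\mathcal P$,
$$
\lim_{n\to\infty}\frac1n\log\pi(\nu^n\in\Pi;q(n),c)
=-I_\beta^c(\Pi\,||\,q).
$$
\end{thm}

\smallskip

\begin{IEEEproof}
\emph{i) One product.} For integers $a,k\ge1$ and $b$ with
$a+bk\ge0$,
\begin{equation}\label{eq:one}
\Big|\log a^{(k,b)}-k\!\int_0^1\!\log(a+bkt)\,dt\Big|
\le1+\log(1+|b|k).
\end{equation}
To see this, let $f(s)\triangleq\log\max\{1,a+bs\}$. The factors of
$a^{(k,b)}$ are positive integers, so
$\log a^{(k,b)}=\sum_{j=0}^{k-1}f(j)$. As $f$ is monotone, this sum
differs from $\int_0^kf(s)\,ds$ by at most
$|f(k)-f(0)|\le\log(1+|b|k)$. The maximum with $1$ is active only
where $0\le a+bs<1$, which requires $|b|\ge1$. Removing it therefore
changes the integral by at most $\int_0^1|\log u|\,du=1$. The
substitution $s=kt$ gives (\ref{eq:one}).

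\smallskip
\emph{ii) One type.} Omit the colors with $n_i=0$, which contribute
nothing to (\ref{eq:pe}). At most $2(m+1)$ factors remain:
$$
n_i^{(n_i,-1)},\quad n^{(n,-1)},\quad
\alpha_i^{(n_i,c)},\quad N^{(n,c)}.
$$
By (\ref{eq:ten}), inequality (\ref{eq:one}) applies to each. Replace
their logarithms by the integrals, and use $\sum_i\nu_i=1$. This turns
$-\frac1n\log\pi(\nu;q(n),c)$ into
$$
\int_0^1\sum_i\nu_i\log\left(\frac{n_i-n_it}{n-nt}\cdot
\frac{N+cnt}{\alpha_i+cn_it}\right)dt.
$$
The first fraction is $\nu_i$. The second is $1/r_i^t$, for $r^t$
formed from $\nu$, $q(n)$ and $\beta(n)$. By (\ref{eq:avg}), the
integral is $J_n(\nu)\triangleq I_{\beta(n)}^c(\nu\,||\,q(n))$. Thus
every type satisfies
\begin{equation}\label{eq:type}
\Big|\frac1n\log\pi(\nu;q(n),c)+J_n(\nu)\Big|\le\delta_n,
\end{equation}
where $\delta_n\triangleq\frac{2(m+1)}{n}[1+\log(1+n+|c|n)]\to0$.

\smallskip
\emph{iii) A set of types.} Let
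$J\triangleq I_\beta^c(\cdot\,||\,q)$. By (\ref{eq:ten}),
$q(n)+\beta(n)cp\ge0$ for all $p\in\mathcal P$, and this passes to the
limit. So $J_n$ and $J$ are defined on the whole compact set
$\mathcal P$, and $J_n\to J$ uniformly by Property 1. Hence
(\ref{eq:type}) holds with $J$ in place of $J_n$ and some
$\eta_n\to0$ in place of $\delta_n$. There are at most $(n+1)^m$
types, and a sum of positive terms is at least its largest term.
Consequently, for any set $\Pi$,
\begin{multline}\label{eq:set}
e^{-n[J(\Pi_n)+\eta_n]}\le\pi(\nu^n\in\Pi;q(n),c)\\
\le(n+1)^me^{-n[J(\Pi_n)-\eta_n]}.
\end{multline}

It remains to show that $J(\Pi_n)\to J(\Pi)$ for open $\Pi$. Clearly
$J(\Pi_n)\ge J(\Pi)$. Given $p\in\Pi$, round its first $m-1$
coordinates down to multiples of $1/n$ and give the remainder to the
last. The resulting types tend to $p$, so they eventually lie in
$\Pi$. By continuity, $\limsup_n J(\Pi_n)\le J(p)$. Taking the infimum
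over $p\in\Pi$ ends the proof.
\end{IEEEproof}

\smallskip

The error in (\ref{eq:type}) depends on $m$, $c$ and $n$ only. Thus no
extra argument is needed when some $q_i(n)\to0$ for $c>0$, or when the
last draw exhausts a color for $c<0$. For $c=0$, on the other hand, a
vanishing $q_i$ has to be excluded.

\begin{ex}\label{ex:zero}
Let $c=0$, $\beta(n)\to\beta>0$, and $q(n)\to q$ with $q_1=0$. The open
set $\Pi=\{p:p_1>0\}$ has $I(\Pi\,||\,q)=\infty$. Yet $\nu^n\in\Pi$
whenever the first ball drawn has color $1$, and this has probability
at least $1/N=\beta(n)/n$. The limit in Theorem~\ref{thm:sanov} is
therefore $0$, not $-\infty$.
\end{ex}

\section{P\'olya Conditional Limit Theorem}

A minimizer of $J=I_\beta^c(\cdot\,||\,q)$ over $\Pi$ is called a
P\'olya $I$-projection of $q$ on $\Pi$. By Properties 1 and 3, there is
exactly one if $\Pi$ is nonempty, closed and convex, and $q>0$. Let
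$d(p,p')\triangleq\sum_i|p_i-p_i'|$, and let $B(p,\epsilon)$ be the
open $\epsilon$-ball about $p$ in this metric.

\begin{thm}[P\'olya CoLT]\label{thm:colt}
Assume (\ref{eq:ten}) and (A). Let $\Pi$ be closed, with a unique
P\'olya $I$-projection $\hat p$ of $q$, and let $\Pi_n\ne\emptyset$ for
large $n$. Then
$$
\lim_{n\to\infty}
\pi(\nu^n\in B(\hat p,\epsilon)\,|\,\nu^n\in\Pi;q(n),c)=1
$$
for all $\epsilon>0$ if and only if
\begin{equation}\label{eq:acc}
d(\hat p,\Pi_n)\to0.
\end{equation}
\end{thm}

\smallskip

\begin{IEEEproof}
The set $F\triangleq\Pi\setminus B(\hat p,\epsilon)$ is compact and
omits the only minimizer, so $J(F)>J(\hat p)$. Under (\ref{eq:acc}),
$J(\Pi_n)\to J(\hat p)$ by continuity. Applying (\ref{eq:set}) to $F$
and to $\Pi$ bounds the conditional probability of $F$ by
$$
(n+1)^me^{-n[J(F)-J(\Pi_n)-2\eta_n]}\to0.
$$
Conversely, if the limits equal $1$, then each ball about $\hat p$
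meets $\Pi_n$ for all large $n$. This is (\ref{eq:acc}).
\end{IEEEproof}

\smallskip

Condition (\ref{eq:acc}) is automatic for a closed convex $\Pi$ with
nonempty interior. Such a set is the closure of its interior, and the
rounding in step iii) applies to interior points. The statement in
\cite{GN} assumes only that $\Pi$ is closed and convex, which is not
enough.

\begin{ex}
Let $m=3$, $c\ge0$ and $\Pi=\{p:p_2=\sqrt2\,p_3\}$. Take $q\in\Pi$ with
$q>0$. By (\ref{eq:avg}), $J\ge0=J(q)$, so $\hat p=q$. But the only
type in $\Pi$ is $[1,0,0]$, which carries all the conditional
probability for every $n$.
\end{ex}

\section{Further Results}

Neither of the following consequences is used above.

\subsection{P\'olya Gibbs Conditioning Principle}

Let $X_1,X_2,\dots$ be the colors drawn.

\begin{thm}[P\'olya GCP]
Under the assumptions of Theorem~\ref{thm:colt} and condition
(\ref{eq:acc}), for fixed colors $x_1,\dots,x_\ell$,
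$$
\pi(X_1=x_1,\dots,X_\ell=x_\ell\,|\,\nu^n\in\Pi;q(n),c)
\to\prod_{j=1}^\ell\hat p_{x_j}.
$$
\end{thm}

\begin{IEEEproof}
Given $\nu^n=\nu$, all orderings of the sample are equally likely. The
first $\ell$ colors are then a sample without replacement from $n$
balls of composition $\nu$. A sample with replacement repeats a ball
with probability at most $\ell^2/n$. So the probability of
$x_1,\dots,x_\ell$, given $\nu$, is within $\ell^2/n$ of
$\prod_j\nu_{x_j}$. Average over $\nu\in\Pi_n$ and apply
Theorem~\ref{thm:colt}.
\end{IEEEproof}

\subsection{Properties inherited from the KL divergence}

The map $(p,q)\mapsto(p,r^t)$ is linear and commutes with the merging
of colors. Hence non-negativity, joint convexity and the partition
inequality pass from the KL divergence \cite{CT} to $I_\beta^c$ by
integration in (\ref{eq:avg}). So does the Pinsker inequality
$I(p\,||\,r)\ge\frac12d^2(p,r)$. Since $p-r^t=(p-q)/(1+\theta t)$, for
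$1+\theta>0$ it gives
\begin{equation}\label{eq:pinsker}
I_\beta^c(p\,||\,q)\ge\int_0^1\frac{d^2(p,q)}{2(1+\theta t)^2}\,dt
=\frac{d^2(p,q)}{2(1+\beta c)}.
\end{equation}

\section{Summary}

The P\'olya Sanov Theorem requires one estimate, (\ref{eq:one}), and
one identity, (\ref{eq:avg}), followed by the usual count of types.
The estimate does not depend on the sign of $c$, and it covers the
multinomial coefficient too. The identity explains the rate function:
each draw costs the KL divergence from the urn as it stands at that
moment. The classical finite-alphabet Sanov Theorem for open sets is
obtained as the case $c=0$, rather than assumed.

\section{Notes on literature}

The P\'olya divergence, the properties listed in Section V-B, and the
three limit theorems originate in \cite{GN}. The theorems are stated
here with the conditions they need. Comparisons above refer to that
preprint; the later journal article \cite{GN2} could not be consulted.
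The same authors point out in \cite{NG} that the rate can be computed
by applying Stirling's approximation to the factorials and Gamma
functions, again with separate formulas for the two signs of $c$. The
divergence is taken up in recent work of Loukas \cite{Loukas}.

The closest predecessor of (\ref{eq:type}) is the bound of Dembo and
Zeitouni \cite[Lemma 2.1.33]{DZ} for $c=-1$, whose error is
$2(m+1)n^{-1}\log(N+1)$. Step iii) and the deductions of Theorems 2
and 3 are standard uses of the Method of Types \cite{CsiMT}. Comparing
a sum of logarithms with an integral is the classical first step
toward Stirling's formula \cite{Feller}. Time integrals of the KL
divergence are familiar as rate functions for sample paths \cite{DE},
and occur for other urn models in \cite{BMS}, \cite{Franchini}. No
novelty is claimed for these ingredients. The contribution here is
their combination into one direct proof for all $c$, which needs no
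large deviations theory for paths.

For $c>0$, the P\'olya divergence is a multiple of a weighted Jensen
Shannon divergence, and (\ref{eq:pinsker}) is a known bound on the
concavity of entropy \cite{KR}. For $c=-1$, the factor $1-\beta$ is
the finite-population correction familiar from \cite{Serfling}.

\begin{thebibliography}{99}

\bibitem{BMS} W. Bryc, D. Minda, and S. Sethuraman, ``Large deviations
for the leaves in some random trees,'' arXiv:0809.4741, 2008.

\bibitem{CT} T. M. Cover and J. A. Thomas, \emph{Elements of
Information Theory}. New York: Wiley, 1991.

\bibitem{CsiMT} I. Csisz\'ar, ``The method of types,'' \emph{IEEE
Trans. Inform. Theory}, vol. 44, pp. 2505--2523, 1998.

\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations
Techniques and Applications}, 2nd ed. New York: Springer, 1998.

\bibitem{DE} P. Dupuis and R. S. Ellis, \emph{A Weak Convergence
Approach to the Theory of Large Deviations}. New York: Wiley, 1997.

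\bibitem{EP} F. Eggenberger and G. P\'olya, ``\"Uber die Statistik
verketteter Vorg\"ange,'' \emph{Z. Angew. Math. Mech.}, vol. 3,
pp. 279--289, 1923.

\bibitem{Feller} W. Feller, \emph{An Introduction to Probability
Theory and Its Applications}, vol. I, 3rd ed. New York: Wiley, 1968,
Sect. II.9.

\bibitem{Franchini} S. Franchini, ``Large deviations for generalized
P\'olya urns with arbitrary urn function,'' arXiv:1412.5762, 2014.

\bibitem{GN} M. Grendar and R. K. Niven, ``The P\'olya urn: limit
theorems, P\'olya divergence, maximum entropy and maximum
probability,'' arXiv:cond-mat/0612697, 2006.

\bibitem{GN2} M. Grendar and R. K. Niven, ``The P\'olya information
divergence,'' \emph{Inform. Sci.}, vol. 180, pp. 4189--4194, 2010.

\bibitem{KV} J. D. Ke\v{c}ki\'c and P. M. Vasi\'c, ``Some inequalities
for the gamma function,'' \emph{Publ. Inst. Math. (Beograd) (N.S.)},
vol. 11, pp. 107--114, 1971.

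\bibitem{KR} I. Kim and M. B. Ruskai, ``Bounds on the concavity of
quantum entropy,'' \emph{J. Math. Phys.}, vol. 55, 092201, 2014.

\bibitem{Loukas} O. Loukas, ``The Boltzmann structure of sampling:
intrinsic $p$-value and its emergent closed-form expression,''
arXiv:2608.14608, 2026, App. A.2.

\bibitem{NG} R. K. Niven and M. Grendar, ``Generalized
Maxwell-Boltzmann, Bose-Einstein, Fermi-Dirac and Acharya-Swamy
statistics and the P\'olya urn model,'' arXiv:0808.2102, 2008.

\bibitem{Sanov} I. N. Sanov, ``On the probability of large deviations
of random variables,'' \emph{Mat. Sbornik}, vol. 42, pp. 11--44, 1957.

\bibitem{Serfling} R. J. Serfling, ``Probability inequalities for the
sum in sampling without replacement,'' \emph{Ann. Statist.}, vol. 2,
pp. 39--48, 1974.

\end{thebibliography}

\end{document}
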